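# Conservative disclosure risk assessment reduces to Bayesian prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agency that underestimates the number $\tau_1$ of sample uniques that are population uniques may release an unsafe file. For $n$ records from an i.i.d. population of size $N$ on $K$ cells, call an estimator conservative if its mean is at least that of $\tau_1$ under every distribution. We show that any predictive model, however misspecified, yields a conservative estimator and a finite-sample upper confidence bound, at every sampling fraction. Our main result is a converse. For any conservative estimator with variance at most $\sigma^2$, there is a prior whose predictive estimator is as small in mean under all distributions at once, up to $\eta+O\{(\sigma^2/N)^{1/3}+1/N\}$ per record. It uses $O\{(n+\sigma^2)\eta^{-2}\log K\}$ records, for any $\eta\in(0,1)$. For fixed small $\eta$, this number is of optimal order for variances from order $n$ to order $n^2$. For power-law populations and $n/N\to0$, we also find the exact factor by which a nonnegative conservative estimator with Poisson-type variance must exceed the Pitman–Yor estimate in mean.

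**MSC2020 subject classifications:** Primary 62C07, 62G05; secondary 62F15.

**Keywords and phrases:** Complete class, data confidentiality, disclosure risk, latent class model, Pitman–Yor process, proper scoring rule.

## 1. Introduction

A released record is most exposed when nobody else in the population shares its identifying variables. The number $\tau_1$ of such records is a standard measure of disclosure risk, and a sample of size $n$ is judged safe when an estimate of $\tau_1/n$ falls below a threshold (Bethlehem et al. [2]). The two possible errors are not alike. An overestimate costs some data utility, whereas an underestimate may break a promise of confidentiality.

There are two families of methods. Partition-based methods use only the cell frequencies. Without assumptions, $\tau_1/n$ can be estimated accurately only for population sizes $N$ up to order $n\log n$ (Camerlenghi et al. [5]; for the related unseen species problem see Polyanskiy and Wu [20] and Eriksson [9]). Tail assumptions allow further extrapolation (Favaro and Naulet [10]). The second family models the associations among the variables (Skinner and Shlomo [23], Manrique-Vallier and Reiter [16], Carota et al. [6]). It tends to do better at small sampling fractions, but its reliability rests on the model and on diagnostics.

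Favaro, Panero and Rigon [11] made underestimation the central issue. They stressed that the Dirichlet process estimator of Samuels [21] is too small under heavy tails, and reduced this bias with a Pitman–Yor prior. This repairs one model for one class of populations. We ask the general question: *which estimators never underestimate, and how small can they be?*

We answer it, up to explicit errors, for i.i.d. records on $K$ cells.

* Every predictive rule gives an estimator that never underestimates in mean, and an upper confidence bound (Theorem 1). The quality of the model affects only their size.
* Conversely, every estimator that never underestimates in mean and has variance at most $\sigma^2\ll N$ is nearly matched, at all populations simultaneously, by the predictive estimator of a single prior (Theorem 2). At fixed accuracy, the latter needs a sample of order $(n+\sigma^2)\log K$.
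* This order cannot be reduced in general (Theorem 3).

Thus, for estimators with the usual variance $O(n)$, showing that a population has low risk is as hard as predicting its records, up to a factor of order $\log K$ in sample size. As applications, we obtain an estimator that is conservative for all populations and nearly unbiased for non-degenerate latent class populations with many variables, uniformly in $N$. We also find the exact asymptotic price of being conservative under a power law, for nonnegative estimators with Poisson-type variance.

Several ideas come from elsewhere. Theorem 1 combines the construction of proper scores in Savage [22] with the prequential approach of Dawid [8]. Its analogue for entropy is the cross-entropy bound, and McAllester and Stratos [17] showed that entropy has no comparable distribution-free lower bound. The converse is closest to the characterizations of pseudoentropy in Barak et al. [1] and Hu and Vadhan [13], and to the reductions from learning to refutation in Vadhan [25] and Kothari and Livni [15]. From this literature, and from Trevisan et al. [24], we take the idea of improving a model by multiplicative updates against tests that include the gradient of a concave functional. Those results concern computational complexity. To our knowledge, the reduction for arbitrary estimators controlled only by their variance, its optimal sample size, and the consequences for disclosure risk are new. A logarithmic gap between estimating entropy and compressing was found by Jiao et al. [14].

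Section 2 states the general results, Section 3 gives the applications, and Section 4 discusses limitations. All proofs are in the appendices.

## 2. Conservative inference for $\tau_1$

Let $\mathcal X$ be a set of $K\ge2$ cells, from which known structural zeros may be removed. The population $X_1,\dots,X_N$, with $N\ge3$, is i.i.d. from $P=(p_x)_{x\in\mathcal X}$, and the first $n<N$ records are observed. Then
$$\mathbb E_P\tau_1=nR_N(P),\qquad R_N(P)=\sum_xf(p_x),\qquad f(p)=p(1-p)^{N-1}.$$
We write $R=R_N$ and $\langle g,P\rangle=\sum_xg(x)p_x$. An estimator $U=U(X_1,\dots,X_n)$ is *conservative* if $\mathbb E_PU\ge\mathbb E_P\tau_1$ for every $P$.

### 2.1. Predictive estimators

The function $f$ is maximal at $1/N$. Set
$$\varphi(p)=f(\min\{p,1/N\}),\qquad \Phi(P)=\sum_x\varphi(p_x)\ge R(P).$$
The derivative $\varphi'(p)=(1-p)^{N-2}(1-Np)_+$ is continuous and nonincreasing, with values in $[0,1]$. For a distribution $Q=(q_x)$, define the score
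$$S(Q,x)=\varphi'(q_x)+\sum_y\{\varphi(q_y)-q_y\varphi'(q_y)\}.\tag{1}$$
Both terms lie in $[0,1]$. The first charges for a record that $Q$ regards as rare. The second charges for the cells that $Q$ regards as common, since each might in fact hold a unique.

A *predictive rule* is a sequence of distributions $Q_i$ depending on $X_1,\dots,X_i$ and possibly on independent randomization. Its *predictive estimator* is
$$T_n=\sum_{i=1}^nS(Q_{i-1},X_i).$$
The *Bayes rule* of a prior $\Pi$ takes $Q_i$ to be the posterior predictive distribution.

**Theorem 1.** *For every predictive rule and every $P$:*

*(i) with $\mathrm{KL}$ the Kullback–Leibler divergence,*
$$\mathbb E_P\tau_1\le n\Phi(P)\le\mathbb E_PT_n\le n\Phi(P)+\sum_{i=1}^n\mathbb E_P\mathrm{KL}(P\|Q_{i-1});\tag{2}$$

*(ii) if $T_n'$ is computed with $N-n+1$ in place of $N$ in (1), then for all $t>0$*
$$\mathbb P_P\left\{\tau_1\le\big(\sqrt{T_n'}+2\sqrt t\big)^2\right\}\ge1-2e^{-t}.$$

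See Appendix A for the proof. For a Bayes rule, the last sum in (2) is the divergence from $P^n$ to the marginal law of the sample. It does not depend on $N$.

### 2.2. An approximate complete class theorem

Below, $T_m$ is computed from $m$ i.i.d. records, with $N$ unchanged in (1). Thus $\mathbb E_PT_m/m$ is still an upper bound on the per-record risk $R(P)$.

**Theorem 2.** *Let $U$ be any estimator such that, for some $b\ge0$ and all $P$,*
$$\mathbb E_PU\ge\mathbb E_P\tau_1-bn,\qquad \mathrm{Var}_PU\le\sigma^2.$$
*Put $\varepsilon=5(\sigma^2/N)^{1/3}+1/N$.*

*(i) For every $P$, we have $\mathbb E_PU/n\ge\Phi(P)-b-\varepsilon$.*

*(ii) For every positive multiple $m$ of $2n$, there is a prior whose Bayes rule satisfies, for all $P$ simultaneously,*
$$R(P)\le\frac{\mathbb E_PT_m}{m}\le\frac{\mathbb E_PU}{n}+b+\varepsilon+13\sqrt{\frac{(n+\sigma^2)\log K}{m}}.\tag{3}$$

See Appendix B for the proof. Nothing is assumed about the form of $U$. It may use the partition, the cell labels, model selection or goodness-of-fit tests.

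Part (i) identifies $\Phi$, rather than $R$, as the target of conservative inference when $\sigma^2\ll N$. By Theorem 1, this target is reached up to $o(1)$ with the original $n$ records whenever the last sum in (2) is $o(n)$. Part (ii) also covers populations that cannot be learned. Whatever $U$ can establish about them, a Bayesian predictor can establish from a larger sample. The next theorem shows that this enlargement is necessary.

**Theorem 3.** *Let $c_0=2\cdot10^6$, and let $n,L,s$ be positive integers with $n\le L\le n^2/c_0$ and $s\ge24$. Put $K=L4^s$ and $N=240L2^s+1$. There are a conservative estimator $U$, with variance at most $\sigma^2=c_0L$ under every distribution, and a family $\mathcal P$ such that:*

*(i) $U=n/10$ almost surely under each $P\in\mathcal P$;*

*(ii) for every predictive rule and every $m\le Ls/50$, some $P\in\mathcal P$ has $\mathbb E_PT_m/m\ge9/10$.*

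See Appendix C for the proof. If $2^s\ge L$, then $Ls$ has the order of $(n+\sigma^2)\log K$, while $\varepsilon\to0$ as $s\to\infty$. Hence, at fixed accuracy, the sample size in (3) has the optimal order for every variance level between order $n$ and order $n^2$.

The following two consequences are proved in Appendix D. The first concerns release decisions and needs no variance assumption.

**Corollary 1.** *Let $C\in[0,1]$. Suppose that a procedure based on $n$ records approves release with probability at most $\delta$ whenever $R(P)>C$. For every positive multiple $m$ of $2n$, there is a prior whose Bayes rule satisfies, for all $P$,*
$$\frac{\mathbb E_PT_m}m\le C+\delta+\mathbb P_P(\text{refusal})+5\left(\frac{n^2}N\right)^{1/3}+15n\sqrt{\frac{\log K}m}.$$

**Corollary 2.** *In Theorem 2, suppose that $U$ is partition-based, that is, invariant under permutations of $\mathcal X$. For every $P$ and every positive multiple $m<K$ of $2n$,*
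$$\frac{\mathbb E_PU}n\ge R_m(P)-\frac N{K-m}-b-\varepsilon-13\sqrt{\frac{(n+\sigma^2)\log K}m}.$$

Consider a sparse table, $K\gg N\gg n\log K$. Up to a small additive error, a conservative partition-based estimator with variance $O(n)$ must then report at least the risk of a population of size of order $n\log K$. This holds at every $P$, not only in the worst case.

**Remark 1.** The opposite guarantee is vacuous when $\sigma^2\ll N$. If $\mathbb E_PU\le\mathbb E_P\tau_1$ and $\mathrm{Var}_PU\le\sigma^2$ for all $P$, then $\mathbb E_PU\le n\varepsilon$ for all $P$. See Appendix B.2.

### 2.3. Computations

The sum in (1) need not be enumerated. It is the expectation, for $Y\sim Q$, of
$$\varphi(q_Y)/q_Y-\varphi'(q_Y)\in[0,1].$$
Theorem 1 remains true if, at each step, this expectation is replaced by an average over fresh draws from $Q_{i-1}$. It is therefore enough to be able to evaluate and simulate the fitted model. The model may be refitted only occasionally, and by an approximate algorithm, without affecting validity.

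## 3. Illustrations

### 3.1. Latent class populations

Let $\mathcal X=\prod_{j=1}^J\{1,\dots,c_j\}$. Consider the following prior on mixtures of product distributions. It selects $k\ge1$ classes with probability $1/\{k(k+1)\}$, and gives independent uniform Dirichlet laws to the class weights and to all within-class marginals.

**Corollary 3.** *The predictive estimator of this prior is conservative. If $P$ is a mixture of $k$ product distributions and $D=k-1+k\sum_j(c_j-1)$, then*
$$\mathbb E_PT_n\le n\Phi(P)+D\log(n+1)+\log\{k(k+1)\}.$$
*Suppose also that, within each class, the log-probability of each variable has variance at least $v>0$ and third absolute central moment at most $w$. Then, for every $N$,*
$$\Phi(P)-R(P)\le C_{v,w}\frac{\log(2kJ)}{\sqrt J}.$$

See Appendix D for the proof. For fixed $v,w$, the bias is therefore $o(n)$ uniformly in $N$ when $D\log n=o(n)$ and $\log(2kJ)=o(\sqrt J)$. If the latent class model is wrong, the bias is still nonnegative.

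### 3.2. Power-law populations

In this subsection $\mathcal X$ is countable, which does not affect Theorem 1 or its proof. Fix $P$ such that, for some $\alpha\in(0,1)$ and $\kappa>0$,
$$\nu(u):=\#\{x:p_x>u\}\sim\kappa u^{-\alpha}\qquad(u\to0).\tag{4}$$
This holds for Zipf laws of exponent $1/\alpha$, and almost surely for the Pitman–Yor process with discount $\alpha$ (Pitman [19, Chapter 3]).

If $m_1$ is the number of sample uniques, the large-sample form of the estimator of Favaro et al. [11] is $m_1(n/N)^{1-\alpha}$. Under (4), its mean is asymptotic to $\mathbb E_P\tau_1$ as $n\to\infty$. Define
$$c(\alpha)=\frac1{\alpha\Gamma(1-\alpha)}\int_0^1(1-y)e^{-y}y^{-\alpha}\,dy>1.$$

**Theorem 4.** *Assume (4), and let $N\to\infty$ with $n/N\to0$. Let $U_N\ge0$ be conservative estimators with Poisson-type variance, meaning that $\mathrm{Var}_QU_N\le v\,\mathbb E_QU_N<\infty$ for a fixed $v$ and all $Q$. Then*
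$$\liminf\frac{\mathbb E_PU_N}{\mathbb E_P\tau_1}\ge c(\alpha).$$
*The predictive estimator with $Q_i\equiv P$ belongs to this class and attains the bound. Moreover, $\mathbb E_PT_n/\mathbb E_P\tau_1\to c(\alpha)$ for any rule for which the last sum in (2) is $o(nN^{\alpha-1})$.*

See Appendix E for the proof. For the Zipf exponents $1.25$, $1.5$ and $2$ considered in [11], $c(\alpha)$ is about $1.05$, $1.11$ and $1.26$. The factor tends to $1$ as $\alpha\to1$ and to infinity as $\alpha\to0$. Given a good model of which cells are common, protection against all misspecification is cheapest for the heaviest tails.

## 4. Discussion

A model can play two roles in disclosure control. As the source of a plug-in estimate or posterior mean, it has to be believed. As the source of predictions scored by (1), it gives a valid bound whether or not it is true. Theorems 2 and 3 determine the order of the sample size at which the second use matches any other conservative method.

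The argument also applies to the expected number of correct matches, $\sum_{i\le n}1/F_i$, where $F_i$ is the population frequency of $X_i$. Its mean is $n\sum_x\varphi(p_x)$ with $\varphi(p)=\{1-(1-p)^N\}/N$. This function is already concave, with $0\le\varphi'\le1$ and $-p\varphi''(p)\le1$. The proofs of Theorems 1(i) and 2(ii) then apply with $\Phi=R$ and $\varepsilon=0$.

The results have limitations. The converse is of interest when $(n+\sigma^2)\log K$ is small relative to $N$, and its constants are not optimized. We do not show that its dependence on the accuracy is sharp. The prior in Theorem 2 comes from an existence argument, and the explicit rule of Appendix B.3 stores one weight per cell. Complex survey designs are not covered.

## Appendix A: Proof of Theorem 1

Write $S(Q,P)=\sum_xp_xS(Q,x)$. By concavity of $\varphi$,
$$S(Q,P)=\Phi(Q)+\sum_x\varphi'(q_x)(p_x-q_x)\ge\Phi(P),\tag{5}$$
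with equality at $Q=P$. For $p<1/N$,
$$-p\varphi''(p)=(N-1)p(2-Np)(1-p)^{N-3}\le Np(2-Np)\le1.$$
Hence $\varphi(p)+p\log p$ is convex, and so
$$\varphi(q)+\varphi'(q)(p-q)-\varphi(p)\le p\log(p/q)-p+q.$$
Summing over cells gives $S(Q,P)\le\Phi(P)+\mathrm{KL}(P\|Q)$. Conditioning on the past at each step proves (i).

For (ii), put $\mu=nR_{N-n+1}(P)$. The probability that $k\le n$ specified records are all population uniques is
$$\sum_{x_1,\dots,x_k\text{ distinct}}\Big(\prod_jp_{x_j}\Big)\Big(1-\sum_jp_{x_j}\Big)^{N-k}\le(\mu/n)^k,$$
because $1-\sum_jp_{x_j}\le\prod_j(1-p_{x_j})$. As in Panconesi and Srinivasan [18], expanding the product over records gives
$$\mathbb Ee^{\lambda\tau_1}\le\exp\{\mu(e^\lambda-1)\},\qquad\lambda\ge0.$$

Given the past, each score in $T_n'$ is a sum of two independent $[0,1]$-valued variables. The second is constant unless Monte Carlo is used. By (5), which needs only $N-n+1\ge2$, their means add up to at least $\mu/n$. Since $e^{\lambda z}\le1+(e^\lambda-1)z$ on $[0,1]$,
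$$\mathbb Ee^{\lambda T_n'}\le\exp\{\mu(e^\lambda-1)\},\qquad\lambda\le0.$$

The case $\mu=0$ is trivial. Otherwise, for $y>0$ and $e^\lambda=\sqrt{y/\mu}$, the inequality $\log z\ge1-1/z$ gives
$$\mu(e^\lambda-1)-\lambda y\le-(\sqrt y-\sqrt\mu)^2.$$
By Markov's inequality, each of the events $\sqrt{\tau_1}>\sqrt\mu+\sqrt t$ and $\sqrt{T_n'}<\sqrt\mu-\sqrt t$ has probability at most $e^{-t}$. This proves (ii). ∎

We record a consequence of (5). Let $Q_i^\Pi$ be the Bayes rule of a prior $\Pi$, and let $\mathbb E_\Pi$ denote expectation under the marginal law of the records. Every predictive rule satisfies
$$\int\mathbb E_PT_m\,\Pi(dP)\ge\sum_{i=1}^m\mathbb E_\Pi\Phi(Q^\Pi_{i-1})\ge\sum_{i=1}^m\mathbb E_\Pi\{1-Q_{i-1}^\Pi(X_i)\}^{N-1}.\tag{6}$$
The first inequality is an equality for the Bayes rule. The second follows from $\Phi\ge R$.

## Appendix B: Proof of Theorem 2

Put $G(P)=\mathbb E_PU/n$. Averaging over orderings of the sample preserves $G$ and does not increase the variance, so we take $U$ symmetric.

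### B.1. An estimator of the gradient of $G$

Let $\bar U(z_1,\dots,z_{2n})$ be the average of $U$ over all subsamples of size $n$, and define
$$d_z(x)=2\{\bar U(x,z_2,\dots,z_{2n})-\bar U(z_1,z_2,\dots,z_{2n})\}.$$

**Lemma 1.** *Let $P_t=(1-t)Q+tP$ and $Z\sim P_t^{2n}$. Then*
$$\frac d{dt}G(P_t)=\mathbb E\langle d_Z,P-Q\rangle,\qquad \mathbb E\langle d_Z^2,P_t\rangle\le\frac2n\mathrm{Var}_{P_t}U.$$

*Proof.* Differentiate $G(P_t)=\mathbb E\bar U(Z)/n$. The $2n$ coordinates contribute equally, and $P-Q$ annihilates constants. This gives the identity.

Let $V_k$ and $\bar V_k$ be the variances of the components of order $k$ in the orthogonal Hoeffding decompositions [12] of $U$ and $\bar U$ under $P_t$. A given $k$-set lies in a fraction $\binom nk/\binom{2n}k$ of the subsamples. Therefore
$$\bar V_k=V_k\binom nk\Big/\binom{2n}k\le2^{-k}V_k.$$
A fraction $k/(2n)$ of the $k$-sets contain the first coordinate. Since $k2^{-k}\le1/2$,
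$$\mathbb E\langle d_Z^2,P_t\rangle=8\,\mathbb E\,\mathrm{Var}(\bar U\mid Z_2,\dots,Z_{2n})=\frac4n\sum_{k\ge1}k\bar V_k\le\frac2n\sum_{k\ge1}V_k.\qquad∎$$

### B.2. Concentrating mass on few cells

**Lemma 2.** *Write $Q=Q^\flat+\rho Q^\sharp$, where $Q^\flat$ is a nonnegative measure, $Q^\sharp$ is a probability and $\rho\in(0,1]$. Let $Y_1,\dots,Y_M$ be i.i.d. from $Q^\sharp$, and put*
$$P=Q^\flat+\frac\rho M\sum_{j=1}^M\delta_{Y_j},\qquad P_t=(1-t)Q+tP.$$
*Let $g(t)=\mathbb EG(P_t)$ and $V(t)=\mathbb E\,\mathrm{Var}_{P_t}U$. For $0<t<1$,*
$$|g'(t)|\le2\rho\sqrt{V(t)/M}\left(1+\sqrt{t/(1-t)}\right).$$

*Proof.* Generate $Z\sim P_t^{2n}$ as follows. With probability $t\rho$, a coordinate selects a uniform index $j$ and takes the value $Y_j$. Otherwise it is drawn from the normalization of $Q^\flat+(1-t)\rho Q^\sharp$. The set $I$ of selected indices satisfies $\mathbb E|I|\le2nt\rho$.

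Given $Z$, $I$ and $(Y_j)_{j\in I}$, the other $Y_j$ are still i.i.d. from $Q^\sharp$. By Lemma 1, $g'(t)=\mathbb E\langle d_Z,A-B\rangle$, where
$$A=\frac\rho M\sum_{j\in I}\delta_{Y_j},\qquad B=\frac{\rho|I|}MQ^\sharp.$$
Both measures have expected mass at most $2nt\rho^2/M$. Also $A\le P_t/t$ and $B\le P_t/(1-t)$. The Cauchy–Schwarz inequality and Lemma 1 give
$$|g'(t)|\le\sqrt{\frac{2nt\rho^2}M}\sqrt{\frac{2V(t)}n}\left\{t^{-1/2}+(1-t)^{-1/2}\right\}.\qquad∎$$

The last factor in the statement of Lemma 2 has integral $1+\pi/2<3$. Thus
$$|\mathbb EG(P)-G(Q)|\le6\sigma/\sqrt M.\tag{7}$$

To prove Theorem 2(i) at $Q$, take $Q^\flat_x=\min\{q_x,1/N\}$. If $Q^\flat=Q$, then $\Phi(Q)=R(Q)$ and there is nothing to prove. Otherwise, $f(p_x)=\varphi(q_x)$ outside the at most $M$ cells $Y_j$. Since $f(1/N)\le1/(2N)$, we get $R(P)\ge\Phi(Q)-M/(2N)$. By (7) and $G\ge R-b$,
$$G(Q)\ge\Phi(Q)-b-\frac M{2N}-\frac{6\sigma}{\sqrt M}.$$
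For $M=\lfloor(6\sigma N)^{2/3}\rfloor+1$, the two error terms add up to at most $\varepsilon$, since $\frac32\,6^{2/3}<5$. This proves (i).

For Remark 1, take $Q^\flat=0$ instead. Then $G(P)\le R(P)\le M/(2N)$, and (7) applies with the same $M$.

### B.3. From an estimator to a predictive rule

Split the $m$ records into $r_0=m/(2n)$ blocks of length $2n$. Put
$$W=1+4\pi^2\sigma^2/n,\qquad\lambda=\sqrt{\frac{2\log K}{r_0W}},\qquad h(t)=\frac1{\pi\sqrt{t(1-t)}}.$$
Start with $Q^{(1)}$ uniform. Predict every record in block $r$ by $Q=Q^{(r)}$, and then update as follows.

1. Draw $t\in(0,1)$ from the density $h$.
2. Keep each record of the block independently with probability $t$, and otherwise replace it by a draw from $Q$. Call the result $Z$.
3. Set $\ell_r(x)=\varphi'(q_x)-\tfrac12-d_Z(x)/h(t)$.
4. Take $Q^{(r+1)}(x)$ proportional to $q_x\{1+\lambda\ell_r(x)+\lambda^2\ell_r(x)^2/2\}$.

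The multiplier, borrowed from Catoni [7], is always positive. The rule does not use $P$.

Given the earlier blocks and $t$, the law of $Z$ is $P_t^{2n}$, with $P_t=(1-t)Q+tP$. Write $\mathbb E_r$ for expectation given everything before block $r$. Lemma 1, the identity in (5) and part (i) yield
$$\begin{aligned}\mathbb E_r\langle\ell_r,P-Q\rangle&=S(Q,P)-\Phi(Q)-\{G(P)-G(Q)\}\\&\ge S(Q,P)-G(P)-b-\varepsilon.\end{aligned}\tag{8}$$
Next, $\ell_r^2\le\frac12+2d_Z^2/h(t)^2$ and $P+Q\le P_t/\{t(1-t)\}$. Hence
$$\mathbb E_r\langle\ell_r^2,P+Q\rangle\le1+\frac{4\sigma^2}n\int_0^1\frac{dt}{h(t)\,t(1-t)}=W.\tag{9}$$

For every real $z$ we have $\log(1+z+z^2/2)\ge z-z^2/2$. This follows from $\log(1+z)\ge z-z^2/2$ when $z\ge0$, and from $1+z+z^2/2\ge e^z$ when $z\le0$. Applying $\log y\le y-1$ to the normalizing constant, we obtain
$$\mathrm{KL}(P\|Q^{(r)})-\mathrm{KL}(P\|Q^{(r+1)})\ge\lambda\langle\ell_r,P-Q^{(r)}\rangle-\frac{\lambda^2}2\langle\ell_r^2,P+Q^{(r)}\rangle.$$
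The left sides sum to at most $\log K$. Take expectations and use (8) and (9). Since $\mathbb E_PT_m/m$ is the average of the $\mathbb ES(Q^{(r)},P)$, for every $P$
$$\frac{\mathbb E_PT_m}m-G(P)\le b+\varepsilon+\frac{\log K}{\lambda r_0}+\frac{\lambda W}2\le b+\varepsilon+4\pi\sqrt{\frac{(n+\sigma^2)\log K}m}=:e_0.\tag{10}$$

### B.4. From a predictive rule to a prior

We use a least favourable prior, as in Wald [26]. Let $\Pi_0$ be uniform on the simplex and fix $\gamma\in(0,1)$. Let $\mathcal C$ be the weakly compact convex set of priors $(1-\gamma)\Pi_1+\gamma\Pi_0$, with $\Pi_1$ arbitrary.

For the Bayes rule of $\Pi\in\mathcal C$, put
$$e_\Pi(P)=\mathbb E_PT_m/m-G(P),\qquad B(\Pi)=\int e_\Pi\,d\Pi.$$
Every finite history has positive probability under $\Pi$, so $e_\Pi(P)$ is jointly continuous. The Bayes rule is optimal by (6). Hence $B(\Pi)\le\int e_{\Pi'}\,d\Pi$ for all $\Pi'\in\mathcal C$, and $B(\Pi)\le e_0$ by (10).

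Let $\Pi=(1-\gamma)\Pi_1+\gamma\Pi_0$ maximize $B$ on $\mathcal C$. For any $P$ and $u\in(0,1)$, the prior $\Pi^u=\Pi+u(1-\gamma)(\delta_P-\Pi_1)$ belongs to $\mathcal C$, and
$$B(\Pi)\ge B(\Pi^u)\ge B(\Pi)+u(1-\gamma)\Big\{e_{\Pi^u}(P)-\int e_{\Pi^u}\,d\Pi_1\Big\}.$$
The term in braces is therefore nonpositive. Letting $u\to0$ and using $0\le S\le2$ gives
$$e_\Pi(P)\le\int e_\Pi\,d\Pi_1\le B(\Pi)+\gamma(2+\max G-\min G).$$
Since $4\pi<13$, a sufficiently small $\gamma$ gives the upper bound in (3). The lower bound follows from (5). ∎

## Appendix C: Proof of Theorem 3

Take $\mathcal X=\{1,\dots,L\}\times\mathbb F_2^s\times\mathbb F_2^s$, and call the first coordinate the stratum. Two records $(a,u,y)$ and $(a',u',y')$ *conflict* if $a=a'$ and $u\cdot y'+u'\cdot y=1$. Let $\Delta$ be the largest number of disjoint conflicting pairs in the sample, and set
$$r=\left\lfloor\frac{n^2}{160000L}\right\rfloor\ge12,\qquad U=\frac n{10}+\frac{2n}r\min\{\Delta,r\}.$$

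**Variance.** The Efron–Stein inequality (Boucheron et al. [4, Theorem 3.1]) states that $\mathrm{Var}\,F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one.

Deleting a record lowers $\Delta$ by at most one, and only if the record belongs to a fixed maximum matching. The same holds for $\min\{\Delta,r\}$ with a fixed matching of that size. Hence
$$\mathrm{Var}\,\Delta\le2\mathbb E\Delta,\qquad\mathrm{Var}\,U\le\frac{4n^2}{r^2}\,2r\le c_0L.$$

**The estimator is conservative.** We may assume $R(P)>1/10$. Call a cell light if $p_x\le3/(N-1)$. The other cells contribute at most $e^{-3}<1/20$ to $R(P)$, so the light cells have mass above $1/20$.

Let $\beta_a$ be the light mass in stratum $a$, and call $a$ good if $\beta_a\ge1/(40L)$. The good strata carry light mass above $1/40$. In a good stratum, the conditional law $\tilde p$ of a light record has atoms at most $120L/(N-1)=2^{-s-1}$.

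The $4^s\times4^s$ matrix with entries $(-1)^{u\cdot y'+u'\cdot y}$ has orthogonal rows, and hence operator norm $2^s$. Its quadratic form at $\tilde p$ is at most $2^s\|\tilde p\|_2^2\le1/2$; this is Lindsey's classical argument. Two independent light records in a good stratum therefore conflict with probability at least $1/4$.

Let $B_a$ be the number of light records in a good stratum $a$, and pair them in order of arrival. Since $\lfloor B_a/2\rfloor\ge B_aI(B_a\ge2)/3$ and $n\le L$,
$$\mathbb E\lfloor B_a/2\rfloor\ge\frac{n\beta_a}3\{1-(1-\beta_a)^{n-1}\}\ge\frac{n\beta_a}3\cdot\frac n{160L}.$$
Summing over good strata gives $\mathbb E\Delta\ge n^2/(76800L)\ge2r$. By Chebyshev's inequality, $\mathbb P(\Delta<r)\le8/\mathbb E\Delta\le1/3$. Thus $\mathbb E_PU\ge n\ge\mathbb E_P\tau_1$.

**The family.** We use the symmetric-matrix device of Blom [3]. For symmetric $s\times s$ matrices $\Gamma_1,\dots,\Gamma_L$ over $\mathbb F_2$, let $P$ be the law of $(a,u,\Gamma_au)$ with $(a,u)$ uniform. Let $\mathcal P$ consist of these laws. Symmetry excludes conflicts, which proves (i).

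Let $\Pi$ make the matrices independent and uniform. Fix $i\le m$ and write $X_i=(a,u,\Gamma_au)$. Let $V$ be the span of the second coordinates of the earlier records in stratum $a$. The expected number of these records is at most $m/L$, so
$$\mathbb P(\dim V>s/2)\le\frac{2m}{Ls}\le\frac1{25},\qquad\mathbb P(\dim V\le s/2,\ u\in V)\le2^{-s/2}.$$

Suppose that $\dim V\le s/2$ and $u\notin V$. Extend a basis of $V$ first by $u$ and then to a basis of $\mathbb F_2^s$. In any fixed basis, the upper triangular entries of a uniform symmetric form are independent fair bits. The past reveals only the entries involving $V$. Hence $\Gamma_au$ is conditionally uniform on $2^{s-\dim V}$ values, and
$$(N-1)Q_{i-1}^\Pi(X_i)\le(N-1)L^{-1}2^{-3s/2}=240\cdot2^{-s/2}.$$
It follows that
$$\mathbb E_\Pi\{1-Q^\Pi_{i-1}(X_i)\}^{N-1}\ge1-\frac1{25}-241\cdot2^{-s/2}\ge\frac9{10}.$$
Inequality (6) now proves (ii). ∎

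## Appendix D: Proofs of the corollaries

**Corollary 1.** Apply Theorem 2 to $U=n\{C+I(\text{refusal})\}$, averaged over any randomization. Its assumptions hold with $b=\delta$ and $\sigma^2=n^2/4$. Then $\varepsilon\le5(n^2/N)^{1/3}$ and $13\sqrt{n+\sigma^2}\le15n$. ∎

**Corollary 2.** Let $\Pi$ be the law of a uniformly random relabelling of $P$. The function $G$ is constant on its support. For $i\le m$, the predictive distribution $Q_{i-1}^\Pi$ gives equal mass to all unseen cells, hence at most $1/(K-m)$ to each. The probability that $X_i$ falls in an unseen cell is $R_i(P)\ge R_m(P)$.

Each term of the last sum in (6) is therefore at least $R_m(P)-N/(K-m)$. Apply (6) to the rule supplied by Theorem 2, and integrate (3) against $\Pi$. ∎

**Corollary 3.** Under a uniform Dirichlet prior on $c$ symbols, a word of length $l\le n$ with counts $l_1,\dots,l_c$ has probability
$$\binom{l+c-1}{c-1}^{-1}\binom l{l_1,\dots,l_c}^{-1}.$$
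This is at least $(n+1)^{-(c-1)}$ times its probability under any i.i.d. law. Apply this to the sequence of class labels and to each variable within each class, and then sum over the labels. The marginal probability of any sample is at least $(n+1)^{-D}/\{k(k+1)\}$ times its probability under $P$. The first bound follows from (2) and the chain rule for $\mathrm{KL}$.

For the second bound, let $X\sim P$ and $\zeta=\log(Np_X)$. Then
$$\Phi(P)-R(P)\le\frac{\#\{x:p_x>1/N\}}N=\mathbb E\{e^{-\zeta}I(\zeta>0)\}\le2\sup_y\mathbb P(y<\zeta\le y+1).$$
Let $H$ be the class of $X$, and write $\zeta=\zeta_1+\zeta_2$ with $\zeta_2=-\log\mathbb P(H\mid X)\ge0$. We have $\mathbb P(\zeta_2>u)\le ke^{-u}$.

Given $H$, the variable $\zeta_1$ is a constant plus $J$ independent log-probabilities. By the Berry–Esseen theorem, it falls in any interval of length $u+1$ with probability at most $C'_{v,w}(u+1)/\sqrt J$. Taking $u=\log(kJ)$ completes the proof. ∎

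## Appendix E: Proof of Theorem 4

Rename the fixed population $Q$, and write $\Phi=\Phi(Q)$. We have
$$\Phi=\int_0^1\varphi'(u)\nu(u)\,du,\qquad R(Q)=\int_0^1f'(u)\nu(u)\,du.$$
The function $u^\alpha\nu(u)$ is bounded, and $|f'(y/N)|\le(1+y)e^{-y/3}$ for $0\le y\le N$. Dominated convergence gives
$$\Phi\sim\kappa N^{\alpha-1}\int_0^1(1-y)e^{-y}y^{-\alpha}\,dy,$$
$$R(Q)\sim\kappa N^{\alpha-1}\int_0^\infty(1-y)e^{-y}y^{-\alpha}\,dy=\kappa\alpha\Gamma(1-\alpha)N^{\alpha-1}.$$
Thus $\Phi/R(Q)\to c(\alpha)>1$. Since $\mathbb Em_1=nR_n(Q)$, this also proves the assertion about $m_1(n/N)^{1-\alpha}$.

The claims about the means of predictive estimators follow from (2). For a constant rule and under any population, $\mathrm{Var}\,T_n\le n\,\mathbb E\varphi'(q_X)\le\mathbb ET_n$, so the variance condition holds with $v=1$.

For the lower bound, fix $A>1$ and $\gamma\in(0,1)$. Put $Q_x^\flat=1/N$ when $1/N<q_x\le A/N$, and $Q_x^\flat=q_x$ otherwise. Since $f(1/N)\ge1/(eN)$, for large $N$ the removed mass satisfies
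$$0<\rho\le A\nu(1/N)/N\le eA\Phi.$$
Apply Lemma 2 with $M=\lceil\gamma N\Phi\rceil$. Both lemmas remain valid here: $P$ takes finitely many values, each bounded by a multiple of $Q$, and $U_N$ is square integrable under $Q^n$.

The estimator is conservative, so
$$g(1)\ge\mathbb ER(P)\ge\Phi-\frac{M+\nu(A/N)}N\ge\Phi\{1-\gamma-C_\alpha A^{-\alpha}-o(1)\}.$$
The variance assumption gives $V(t)\le vn\,g(t)$. Integrating the bound of Lemma 2 for the derivative of $\sqrt{g+\delta}$, and letting $\delta\downarrow0$, we obtain
$$\big|\sqrt{g(1)}-\sqrt{g(0)}\big|\le3\rho\sqrt{\frac{vn}M}\le3eA\sqrt{\frac{vn\Phi}{\gamma N}}=o(\sqrt\Phi).$$
Here $g(0)=\mathbb E_QU_N/n$. Let $N\to\infty$, and then $A\to\infty$ and $\gamma\to0$. This gives $\liminf\mathbb E_QU_N/(n\Phi)\ge1$, as required. ∎
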